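# Admissible search directions for linear projection equations

Claude

*Autonomous unpublished manuscript*

**Summary.** A linear projection equation $u=P_\Omega[u-(Mu+q)]$ with a positive semidefinite matrix $M$ can be solved by steps along $-Qe(u)$, where $e(u)$ is the residual. We call $Q$ admissible if one constant step length gives convergence for every solvable equation with matrix $M$. We show that $Q$ is admissible whenever

$$Q^{-1}=aI+bM+(I+M^{\mathrm T})^{-1}G$$

with $a,b\ge0$ and $G$ symmetric positive definite. For skew-symmetric $M\ne0$ we prove a converse. Every admissible $Q$ then has this form with a symmetric $G$ that has at most two nonpositive eigenvalues, and $Q\oplus Q$ is admissible for $M\oplus M$ exactly when $Q$ has this form with $G$ positive definite. It follows that the only holomorphic functions of $M$ that are admissible for all positive definite, not necessarily symmetric, $M$ are the functions $(aI+bM)^{-1}$. For symmetric $M$, the matrix $(I+\tilde M)^{-1}$ is admissible if $\tilde M$ is a symmetric approximation of $M$ with relative error $\varepsilon\le1$ and $\varepsilon^2\|M\|<8$. The constant 8 is best possible.

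*Mathematics Subject Classification:* 90C33, 65K15, 47H05

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $M$ be positive semidefinite but not necessarily symmetric. This paper is concerned with the equation

$$u=P_\Omega[u-(Mu+q)],\tag{1}$$

whose solution set $\Omega^*$ is always assumed to be nonempty. The solutions are the zeros of the residual

$$e(u)=u-P_\Omega[u-(Mu+q)].$$

Skew-symmetric matrices $M$ form an important special case, which includes linear programs and matrix games.

He [6] proposed to solve (1) by the recursion

$$u^{k+1}=u^k-\rho_kQe(u^k).\tag{2}$$

In analogy with unconstrained optimization, he took $Q=I$, $M^{-1}$ or $I+M^{-1}$ for symmetric $M$, and $Q=(I+M)^{-1}$ for general $M$. His analysis rests on the inequality [6, Theorem 1]

$$(u-u^*)^{\mathrm T}(I+M^{\mathrm T})e(u)\ge\|e(u)\|^2+(u-u^*)^{\mathrm T}M(u-u^*)\qquad\forall u\in\mathbb R^n,\ u^*\in\Omega^*.\tag{3}$$

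All four matrices have the form $Q=G^{-1}(I+M^{\mathrm T})$ with a symmetric positive definite $G$, a family treated in general by Solodov and Tseng [13]. The Douglas–Rachford method [7] is (2) with $Q=(I+M)^{-1}$, and Tseng's splitting method [14] is (2) with $Q=I-M$. A broad framework for such corrected forward-backward steps is given in [4].

The converse results that we know concern methods with scalar coefficients. Ryu [11] showed that relaxed Douglas–Rachford splitting is the only method that stores one vector, evaluates each of two resolvents once per step, and converges for all pairs of maximal monotone operators. Nilsson, Åkerman and Giselsson [8] showed that subdifferentials allow two different resolvent parameters, and found their exact range; see also Santamaria [12]. For (1), their scheme is (2) with $Q=(aI+bM)^{-1}$, and their range is $\rho<2\min\{a,b\}$. We claim no novelty for the convergence of this two-parameter family.

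Our aim is to decide which *matrices* $Q$ can be used in (2) at all.

**Definition.** $Q$ is *admissible* for $M$ if there is a $\rho>0$ such that (2) with $\rho_k=\rho$ converges to a solution of (1) for all $\Omega$ and $q$ with $\Omega^*\neq\emptyset$ and all $u^0$. We say that $Q$ *fails* on a subspace $\Omega$ if, for $q=0$ and almost every $u^0$, no choice of step lengths $\rho_k\ge0$ makes (2) converge to a solution.

The answer is governed by the representation

$$Q^{-1}=aI+bM+(I+M^{\mathrm T})^{-1}G,\qquad a,b\ge0,\quad G=G^{\mathrm T}.\tag{4}$$

Its three terms correspond to steepest descent, Newton's method and the contraction methods of [6, 13].

Sect. 2 explains how subspaces obstruct convergence. Sect. 3 extends (3) to a nonquadratic distance function, and Sect. 4 derives step lengths for the directions (4). The converse for skew-symmetric $M$ is proved in Sect. 5. Sect. 6 treats functions of $M$ and approximate inverses, and Sect. 7 concludes.

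Positive definiteness of a matrix does not include symmetry, whereas the signs $\succ$ and $\succeq$ are used only for symmetric matrices. The norm is Euclidean, $X\oplus Y$ is the block diagonal matrix with blocks $X$ and $Y$, and $u^{\mathrm H}$ is the conjugate transpose of $u$. A *plane* is a real subspace of dimension two. If $Q$ is nonsingular, we write $A=Q^{-1}$.

## 2. Motivation

Let $q=0$ and let $\Omega$ be a subspace with orthogonal projector $P$. Then $Qe(u)=Ju$, where

$$J=Q(I-P+PM).$$

We call $\Omega$ *repelling* if $J$ has an eigenvalue with negative real part. This property persists under small changes of $M$ and $Q$.

**Lemma 1.** (a) *$Q$ fails on every repelling subspace.*

(b) *If $Q$ is admissible with step length $\rho$, then $Q$ is nonsingular, and every eigenvalue of $J$ satisfies $2\operatorname{Re}\lambda\ge\rho|\lambda|^2$.*

(c) *If $Q$ is nonsingular, a complex vector $u$ satisfies $Ju=\lambda u$ if and only if*

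$$(I-\lambda A)u\in\Omega+i\Omega\qquad\text{and}\qquad(M-\lambda A)u\perp\Omega.$$

*Proof.* (a) Let $y^{\mathrm T}J=\lambda y^{\mathrm T}$ with $y\neq0$ and $\operatorname{Re}\lambda<0$. Then $y^{\mathrm T}u^*=0$ for every solution $u^*$, while

$$|y^{\mathrm T}u^{k+1}|=|1-\rho_k\lambda|\,|y^{\mathrm T}u^k|\ge|y^{\mathrm T}u^k|.$$

(b) For $\Omega=\{0\}$ we have $J=Q$ and $\Omega^*=\{0\}$, so $\ker Q=\{0\}$. For every subspace the powers of $I-\rho J$ are bounded, so $|1-\rho\lambda|\le1$.

(c) Both conditions say that $P(I-M)u=(I-\lambda A)u$. □

In unconstrained minimization, the sum of two descent directions is again a descent direction. The following example shows that directions for (1) cannot be added in this way. Identify $\mathbb R^4$ with $\mathbb C^2$, and take

$$M=\operatorname{diag}(2i,-i/2),\qquad Q=I+M^{-1},\qquad\Omega=\{(v,v)\mid v\in\mathbb C\}.$$

Then

$$J=\frac18\begin{pmatrix}8+6i&-5\\-20&8+6i\end{pmatrix}$$

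has the eigenvalue $(-1+3i)/4$. Hence $I+M^{-1}$ fails on $\Omega$, and it still fails after a small positive multiple of $I$ is added to $M$. Yet Theorem 2 will show that both $I$ and $M^{-1}$ are admissible for every positive definite $M$. According to (4), it is the inverses of the matrices $Q$ that should be added.

## 3. The main inequality

The function $\psi(w)=\frac12\|w\|^2-\frac12\operatorname{dist}(w,\Omega)^2$ is convex and has the nonexpansive gradient $P_\Omega$. Therefore

$$0\le\psi(w')-\psi(w)-P_\Omega(w)^{\mathrm T}(w'-w)\le\tfrac12\|w'-w\|^2.\tag{5}$$

Fix $u^*\in\Omega^*$, and write $x=u-u^*$, $w=u-(Mu+q)$ and $w^*=u^*-(Mu^*+q)$. Thus $P_\Omega(w^*)=u^*$ and $w-w^*=(I-M)x$. Put

$$\begin{aligned}
D(u)&=\psi(w)-\psi(w^*)-(u^*)^{\mathrm T}(w-w^*),\\
V_1(u)&=D(u)+x^{\mathrm T}Mx,\\
V_2(u)&=\tfrac12\|(I-M)x\|^2-D(u)+x^{\mathrm T}Mx.
\end{aligned}$$

For $a,b\ge0$ and a symmetric $G$, we measure the distance from $u$ to $u^*$ by

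$$V(u)=\tfrac12x^{\mathrm T}Gx+aV_1(u)+bV_2(u).$$

**Theorem 1.** *Let $Q$ be nonsingular, and set*

$$t=a+b,\qquad C=G+t(I+M^{\mathrm T}M),\qquad\Delta=G+(I+M^{\mathrm T})(aI+bM-A).$$

*For all $u$ and $\rho$, with $e=e(u)$ and $d=Qe$,*

$$\tfrac12x^{\mathrm T}Gx+t\,x^{\mathrm T}Mx\le V(u)\le\tfrac12x^{\mathrm T}Gx+\tfrac t2\|(I+M)x\|^2,\tag{6}$$

$$V(u-\rho d)\le V(u)-\rho\,d^{\mathrm T}\nabla V(u)+\tfrac12\rho^2d^{\mathrm T}Cd,\tag{7}$$

$$d^{\mathrm T}\nabla V(u)\ge x^{\mathrm T}Mx+x^{\mathrm T}\Delta d+\|e\|^2-(a-b)e^{\mathrm T}(I-M)d.\tag{8}$$

*If $\Omega$ is a subspace and $q=u^*=0$, then (8) is an equality.*

*Proof.* By (5), both $V_1$ and $V_2$ are at least $x^{\mathrm T}Mx\geq0$. Their sum is $\frac12\|(I+M)x\|^2$, and (6) follows. Again by (5), for $i=1,2$,

$$V_i(u+h)-V_i(u)-h^{\mathrm T}\nabla V_i(u)\le\tfrac12\|(I-M)h\|^2+h^{\mathrm T}Mh=\tfrac12(\|h\|^2+\|Mh\|^2).$$

This gives (7). Since $P_\Omega(w)-u^*=x-e$, we have

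$$\nabla V_1=(I+M)x-(I-M^{\mathrm T})e,\qquad\nabla V_2=M^{\mathrm T}(I+M)x+(I-M^{\mathrm T})e.$$

Using $Ad=e$, we obtain

$$d^{\mathrm T}\nabla V=x^{\mathrm T}(I+M^{\mathrm T})e+x^{\mathrm T}\Delta d-(a-b)e^{\mathrm T}(I-M)d,$$

and (8) follows from (3). The difference between the two sides of (3) is $(e-Mx)^{\mathrm T}(x-e)$. In the subspace case it equals $(w-Pw)^{\mathrm T}Pw=0$. □

*Remark.* Adding a potential of the nonlinearity to a quadratic form is the idea behind the Lur'e–Popov functions of control theory [9]. Up to an affine term, $V_1$ is $\frac12\|x\|^2$ plus Fukushima's regularized gap function [3], a combination used for the flow $\dot u=-e(u)$ in [15]. Related Bregman terms occur in [8].

## 4. The methods and their convergence

Put $N=(I+M^{\mathrm T})(I+M)\succ0$. In (4) we may subtract $\min\{a,b\}$ from $a$ and $b$ and add $\min\{a,b\}N$ to $G$. We can therefore assume that $ab=0$, and we then call the representation *normalized*.

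For a normalized representation, let

$$R=(I+M^{\mathrm T})^{-1}G,\qquad E=R^{\mathrm T}R+tG+\tfrac12t^2(M+M^{\mathrm T}).$$

We have $\Delta=0$. If $e=Ad$, the vectors $e$ and $e-(a-b)(I-M)d$ are $td+Rd$ and $tMd+Rd$ in some order. Hence

$$\|e\|^2-(a-b)e^{\mathrm T}(I-M)d=d^{\mathrm T}Ed.\tag{9}$$

This leads to the step length

$$\rho(u)=\frac{d^{\mathrm T}Ed}{d^{\mathrm T}Cd},\qquad d=Qe(u)\neq0.\tag{10}$$

For $t=0$ it is the rule $\|e\|^2/d^{\mathrm T}Gd$ of [6].

**Lemma 2.** *Let $\{u^k\}$ be generated by (2) with bounded step lengths. Suppose that there are constants $c_1,c_2,c_3>0$ such that, for all $u^*\in\Omega^*$, $u$ and $k$,*

$$c_1\|u-u^*\|^2\le V(u)\le c_2\|u-u^*\|^2,\qquad V(u^{k+1})\le V(u^k)-c_3\|e(u^k)\|^2.$$

*Then $\{u^k\}$ converges to a solution. The convergence is R-linear if $M$ is positive definite or $\Omega$ is polyhedral.*

*Proof.* The sequence is bounded and $e(u^k)\to0$, so it has a cluster point in $\Omega^*$. With this point as $u^*$, the monotone sequence $V(u^k)$ tends to zero, and $u^k\to u^*$.

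In both special cases, $\operatorname{dist}(u,\Omega^*)\le c_4\|e(u)\|$ for some $c_4$ whenever $\|e(u)\|$ is small enough. This follows from (3) in the first case, and is Robinson's error bound for piecewise affine maps [10] in the second. For $v_k=\inf_{u^*\in\Omega^*}V(u^k)$ and large $k$ we get

$$v_k-v_{k+1}\ge c_3\|e(u^k)\|^2\ge\frac{c_3}{c_2c_4^2}\,v_k.$$

Thus $v_k$, $\|e(u^k)\|$ and $\|u^{k+1}-u^k\|$ decay geometrically. □

**Theorem 2.** *Let $M$ be positive semidefinite. Suppose that $a,b\ge0$, $ab=0$, $G\succeq0$, and that $G+tM$ is positive definite. Then the right-hand side of (4) is nonsingular, and its inverse $Q$ is admissible.*

*Moreover, let $\rho_k=\gamma_k\rho(u^k)$ with $0<\delta\le\gamma_k\le2-\delta$, and stop if $e(u^k)=0$. Then (2) converges to a solution, and it does so R-linearly if $M$ is positive definite or $\Omega$ is polyhedral.*

*Proof.* The assumptions give $E\succ0$ and $C\succ0$, both for $t=0$ and for $t>0$. By (9), $Ad=0$ implies $d=0$. The quotient (10) lies between two positive constants. From (7)–(9), with $d^k=Qe(u^k)$,

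$$V(u^{k+1})\le V(u^k)-\rho_k\Big(1-\frac{\gamma_k}2\Big)(d^k)^{\mathrm T}Ed^k.$$

In view of (6), Lemma 2 applies. The constant step length $\rho=\min_{d\ne0}d^{\mathrm T}Ed/d^{\mathrm T}Cd$ has the required form and does not depend on $\Omega$, $q$ or $u^0$. □

In particular, (4) with $G\succ0$ is sufficient for every positive semidefinite $M$.

## 5. The converse theorem

In this section $M^{\mathrm T}=-M\ne0$. If (4) holds, the skew-symmetric part of

$$B=(I-M)A$$

is $(b-a)M$. Conversely, if this part is $-\tau M$, then (4) holds with $a=\max\{\tau,0\}$ and $b=\max\{-\tau,0\}$. The normalized representation is therefore unique, and the directions of Theorem 2 with $t>0$ lie outside the family of [6, 13].

**Theorem 3.** *Let $M\ne0$ be skew-symmetric.*

(a) *If $Q$ is nonsingular and has no representation (4), then some plane is repelling, so that $Q$ fails on it.*

(b) *If $Q$ is admissible for $M$, then it has a normalized representation (4), and $G$ has at most two nonpositive eigenvalues, counted with multiplicity.*

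(c) *$Q\oplus Q$ is admissible for $M\oplus M$ if and only if $Q$ has a representation (4) with $G\succ0$.*

Any rule that builds $Q$ from $M$ and $M^{\mathrm T}$ by linear combinations with fixed coefficients, products and inverses sends $M\oplus M$ to $Q\oplus Q$. So (c) decides exactly which such rules work for all nonzero skew-symmetric matrices.

The proof uses planes on which the iteration rotates very slowly. Call the plane spanned by $x$ and $y$ *isotropic* if $x^{\mathrm T}My=0$. Define

$$H(\lambda)=(M-\lambda A)(I-\lambda A)^{-1}=M-\lambda B(I-\lambda A)^{-1}.$$

By Lemma 1(c), if the columns of $Z$ form a basis of $\Omega$, then every zero of $\det Z^{\mathrm T}H(\lambda)Z$ is an eigenvalue of $J$.

**Lemma 3.** *Let the columns of $Z=(x,y)$ span an isotropic plane, and let $\nu$ be a root of*

$$1-\nu\,x^{\mathrm T}(B-B^{\mathrm T})y+\nu^2\det(Z^{\mathrm T}BZ)=0.\tag{11}$$

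*There are matrices $Z_j\to Z$, nonzero real numbers $\epsilon_j\to0$ of any prescribed sign, and numbers $\nu_j\to\nu$, such that $\epsilon_j\nu_j$ is an eigenvalue of $J$ for the plane spanned by $Z_j$.*

*Proof.* The quadratic form $(x,y)\mapsto x^{\mathrm T}My$ on $\mathbb R^{2n}$ is indefinite and so has no local extremum. Hence we can choose $Z_j=(x_j,y_j)\to Z$ such that $\epsilon_j=x_j^{\mathrm T}My_j$ has the prescribed sign. Locally uniformly in $\zeta\in\mathbb C$,

$$\frac1{\epsilon_j}Z_j^{\mathrm T}H(\epsilon_j\zeta)Z_j\longrightarrow\begin{pmatrix}0&1\\-1&0\end{pmatrix}-\zeta Z^{\mathrm T}BZ.$$

The determinant of the limit is the polynomial in (11). The assertion follows from Hurwitz's theorem on zeros of holomorphic functions. □

*Proof of Theorem 3.* (a) Assume that no plane is repelling, and put $K=B-B^{\mathrm T}$. Suppose that $x^{\mathrm T}My=0$ but $x^{\mathrm T}Ky\ne0$. Then $x$ and $y$ are independent, and (11) has a root with nonzero real part. Lemma 3, with the sign of $\epsilon_j$ opposite to that of $\operatorname{Re}\nu$, produces a repelling plane, which is a contradiction.

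Thus $Ky$ is a multiple of $My$ for every $y$. The assignment $My\mapsto Ky$ is then a well-defined linear map on the range of $M$ for which every nonzero vector is an eigenvector. It is therefore scalar. So $K$ is a multiple of $M$, and (4) holds.

(b) Let $Q$ be admissible with step length $\rho$. By Lemma 1 and (a), $Q$ has a normalized representation. The symmetric part of $B$ is

$$W=G+aI+bM^{\mathrm T}M.$$

We first show that $W\succ0$. Let $p\ne0$ be real.

If $p^{\mathrm T}Bp=0$, take $\Omega=\mathbb Rp$. Then $Jp=0$ and $JAp=p$. The starting point $u^0=Ap$ gives the divergent sequence $u^k=Ap-k\rho p$, which is impossible.

Suppose that $p^{\mathrm T}Bp<0$. Since $\{0\}$ is not repelling, $Q$ has no negative eigenvalue, and $p^{\mathrm T}H(\lambda)p$ is continuous for $\lambda\le0$. This function equals $-\lambda p^{\mathrm T}Bp+O(\lambda^2)$ and is thus negative for small negative $\lambda$. It tends to $\|p\|^2$ as $\lambda\to-\infty$. It therefore has a negative zero, and $\mathbb Rp$ is repelling. This is also impossible, so $W\succ0$.

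Here $N=I+M^{\mathrm T}M$ and $E=GN^{-1}G+tG$. Choose an $N$-orthonormal basis $x_1,\dots,x_n$ with $Gx_i=g_iNx_i$. Since $G+tN\succeq W\succ0$, we have $g_i+t>0$. In this basis the quadratic form of $E$ is diagonal, with entries $g_i(g_i+t)$. It is therefore nonpositive on

$$U=\operatorname{span}\{x_i\mid g_i\le0\}.$$

We claim that *$U$ contains no isotropic plane.* Suppose that the columns of $Z$ span one. Then $Z^{\mathrm T}BZ=Z^{\mathrm T}WZ\succ0$, so (11) has a nonzero root. Lemma 3 gives planes, with projectors $P_j$, whose matrices $J_j$ have nonzero eigenvalues $\lambda_j\to0$. Let $v_j$ be corresponding unit eigenvectors. Passing to a subsequence, we have $v_j\to v$. By Lemma 1(c), $v\in U+iU$, and hence $v^{\mathrm H}Ev\le0$.

For the $j$-th plane and $q=u^*=0$, we have $V(u)=\frac12u^{\mathrm T}Y_ju$, where

$$Y_j=G+(I-M)^{\mathrm T}\big(aP_j+b(I-P_j)\big)(I-M).$$

Equality in (8), together with (9), gives $Y_jJ_j+J_j^{\mathrm T}Y_j=2J_j^{\mathrm T}EJ_j$. Consequently

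$$v_j^{\mathrm H}Ev_j=\frac{\operatorname{Re}\lambda_j}{|\lambda_j|^2}\,v_j^{\mathrm H}Y_jv_j.\tag{12}$$

Moreover,

$$P_j(I-M)v_j=(I-\lambda_jA)v_j\to v,\qquad(I-P_j)(I-M)v_j\to-Mv,$$

so $v_j^{\mathrm H}Y_jv_j\to v^{\mathrm H}Wv>0$. By Lemma 1(b), the quotient in (12) is at least $\rho/2$. Thus $v^{\mathrm H}Ev\ge\frac\rho2v^{\mathrm H}Wv>0$. This contradiction proves the claim.

Every subspace of dimension three contains an isotropic plane: take any $x\ne0$ in it, and then an independent $y$ in it that is orthogonal to $Mx$. Hence $\dim U\le2$. By Sylvester's law of inertia, $\dim U$ is the number of nonpositive eigenvalues of $G$.

(c) Sufficiency follows from Theorem 2, applied with $G\oplus G$. Conversely, let $Q\oplus Q$ be admissible for $M\oplus M$. The sets $\Omega\times\Omega$ show that $Q$ is admissible for $M$. If $(a,b,G)$ is its normalized representation, then that of $Q\oplus Q$ is $(a,b,G\oplus G)$. By the claim, $U\oplus U$ contains no isotropic plane. But for $0\ne x\in U$, the vectors $(x,0)$ and $(0,x)$ span one. Hence $U=\{0\}$ and $G\succ0$. □

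## 6. Newton-like and inverse-free directions

We first apply Theorem 3(a) in $\mathbb R^4=\mathbb C^2$, where transposition becomes conjugate transposition. Let $M=\operatorname{diag}(iy_1,iy_2)$ with $y_1,y_2>0$, and let $A=\operatorname{diag}(f_1,f_2)$ be nonsingular. If no plane is repelling, the skew-symmetric part of $(I-M)A$ is a multiple of $M$. This means that

$$\frac{\operatorname{Im}[(1-iy_1)f_1]}{y_1}=\frac{\operatorname{Im}[(1-iy_2)f_2]}{y_2}.\tag{13}$$

The next theorem shows that steepest descent, Newton and Levenberg–Marquardt are the only holomorphic rules that work without symmetry.

**Theorem 4.** *Let $\varphi$ be holomorphic for $\operatorname{Re}z>0$ and real for $z>0$. If*

$$\varphi(z)=\frac1{a+bz},\qquad a,b\ge0,\quad a+b>0,\tag{14}$$

*then $\varphi(M)$ is admissible for every positive definite $M$. Otherwise there are a positive definite $M$ of order at most four and a subspace on which $\varphi(M)$ fails.*

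*Proof.* The first assertion follows from Theorem 2 after normalization. For the second, assume that no such failure occurs.

Let $M$ be multiplication by $z$ on $\mathbb C=\mathbb R^2$. For $\Omega=\{0\}$ and $\Omega=\mathbb C$, the only solution is $0$, and $J$ is multiplication by $\varphi(z)$ and $z\varphi(z)$, respectively. Both numbers have positive real part, since otherwise $|u^k|$ could not decrease. So $f=1/\varphi$ satisfies

$$\operatorname{Re}f(z)>0,\qquad\operatorname{Re}\big(f(z)/z\big)>0.\tag{15}$$

A holomorphic function with positive real part has finite nontangential boundary values almost everywhere [2]. Applying this to $f$ and $\varphi$, we see that $f(iy)$ exists and is nonzero for almost every $y$.

For two such values $y_1,y_2>0$, let $M=\operatorname{diag}(iy_1,iy_2)$ and $Q=\lim_{\sigma\downarrow0}\varphi(M+\sigma I)$. A repelling plane for this pair would remain repelling for small $\sigma>0$. Hence (13) holds with $f_j=f(iy_j)$. Together with $f(\bar z)=\overline{f(z)}$, this gives a real constant $\tau$ such that $\operatorname{Im}[(1-iy)f(iy)]=-\tau y$ for almost every real $y$. Equivalently,

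$$g(z)=\frac{f(z)-\tau}{1+z}$$

has real boundary values almost everywhere.

Put $h(z)=f(z)/\sqrt z$. By (15),

$$|\arg h(z)|<\frac\pi2-\frac12|\arg z|.$$

The function $\arg h$ is bounded and harmonic, and the right-hand side tends to $\pi/4$ at all boundary points except $0$ and $\infty$. The maximum principle for bounded harmonic functions gives $|\arg h|\le\pi/4$. Thus $|h|\le\sqrt2\operatorname{Re}h$, and

$$|g|\le\sqrt2\operatorname{Re}h+|\tau|.$$

Since $|g|$ has a harmonic majorant, $g$ belongs to the Hardy space $H^1$ after conformal transfer to the disc. Such a function is the Poisson integral of its boundary values [2]. Hence $g$ is real, and therefore constant. So $f(z)=a+bz$ with real $a$ and $b$, and (15) gives (14). □

Theorem 4 excludes, for example, $I+M^{-1}$, $M^{-1/2}$ and every sum of two different resolvents of $M$.

Next we consider methods that use only products with $M$ and $M^{\mathrm T}$. On skew-symmetric matrices, a polynomial in $M$ and $M^{\mathrm T}$ is a polynomial in $M$. It turns out that the factor $I+M^{\mathrm T}$ of (3) cannot be avoided.

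**Theorem 5.** *Let $\varphi$ be a real polynomial and let $L>0$. Then $\varphi(M)$ is admissible for all skew-symmetric $M$ with $\|M\|\le L$ if and only if $\varphi(z)=(1-z)\chi(-z^2)$ for a polynomial $\chi$ that is positive on $[0,L^2]$. In that case*

$$\varphi(M)=\chi(M^{\mathrm T}M)(I+M^{\mathrm T}).$$

*Proof.* Sufficiency follows from Theorem 2 with $t=0$ and $G=\chi(M^{\mathrm T}M)^{-1}$.

Conversely, apply Lemma 1(b) to $M=iy$ on $\mathbb C$, where $0\le y\le L$. The choice $\Omega=\{0\}$ gives $\operatorname{Re}\varphi(iy)>0$. The choice $\Omega=\mathbb C$ shows that $\varphi$ has degree $m\ge1$. By (13), there is a constant $\tau$ such that

$$\operatorname{Im}[(1-iy)\varphi(-iy)]=-\tau y\,|\varphi(iy)|^2\qquad(0<y\le L).$$

The left-hand side is a polynomial of degree at most $m+1$. The right-hand side has degree $2m+1$ unless $\tau=0$. Hence $\tau=0$, and $(1+z)\varphi(z)$ is even. It vanishes at $z=-1$, so it equals $(1-z^2)\chi(-z^2)$ for a polynomial $\chi$. Finally, $\chi(y^2)=\operatorname{Re}\varphi(iy)>0$. □

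Thus $I+\theta M^{\mathrm T}$ is admissible for this whole class only when $\theta=1$, however small $L$ may be.

We now turn to symmetric $M$. In unconstrained minimization, the Hessian in a Levenberg–Marquardt step can be replaced by any symmetric positive semidefinite approximation, provided the step is shortened. For (1) there is a threshold.

**Theorem 6.** *Let $M\succeq0$ and $(1-\varepsilon)M\preceq\tilde M\preceq(1+\varepsilon)M$, where $0\le\varepsilon\le1$. Put $Q=(I+\tilde M)^{-1}$ and $\ell=\varepsilon\|M\|^{1/2}$.*

(a) *If $\ell^2<8$, then $Q$ is admissible, with any constant step length $0<\rho<(8-\ell^2)/48$.*

(b) *For every $\ell>\sqrt8$ and all sufficiently small $\varepsilon>0$, there are such matrices $M,\tilde M\succ0$ of order four for which $Q$ fails on a plane.*

*Proof.* (a) Let $T=\tilde M-M$. From $-\varepsilon M\preceq T\preceq\varepsilon M$ we get $|v^{\mathrm T}Tx|^2\le\varepsilon^2(v^{\mathrm T}Mv)(x^{\mathrm T}Mx)$, and therefore

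$$\|Tx\|^2\le\ell^2x^{\mathrm T}Mx\qquad\forall x.\tag{16}$$

Put $\eta=(8-\ell^2)/16\in(0,\frac12]$, and use Theorem 1 with

$$a=1-\eta,\qquad b=0,\qquad G=\eta(I+M)+\tilde M+\tilde M^2-\tfrac14T^2.$$

Then $\Delta=T(\tilde M-\frac14T)$. Since $a-\ell^2/8=\eta$, (6) and (16) give $V(u)\ge\frac\eta2\|x\|^2$.

Write

$$y=(\tilde M-\tfrac14T)d,\qquad r=Td,\qquad m=d^{\mathrm T}Md,\qquad\Theta=\|d\|^2+m+\|y\|^2.$$

Then $e=d+y+\frac14r$, $Md=y-\frac34r$ and $\|r\|^2\le\ell^2m$. We obtain

$$\begin{aligned}
x^{\mathrm T}Mx+x^{\mathrm T}\Delta d&=x^{\mathrm T}Mx+(Tx)^{\mathrm T}y\ \ge\ -\tfrac14\ell^2\|y\|^2=(4\eta-2)\|y\|^2,\\
\|e\|^2-e^{\mathrm T}(I-M)d&=d^{\mathrm T}(M+\tilde M)d+2\|y\|^2-\tfrac18\|r\|^2\ \ge\ 2\eta m+2\|y\|^2,\\
e^{\mathrm T}(I-M)d&=\|d\|^2+d^{\mathrm T}Td-\|y\|^2+\tfrac12y^{\mathrm T}r+\tfrac3{16}\|r\|^2\ \ge\ \|d\|^2-m-\tfrac43\|y\|^2.
\end{aligned}$$

Add the first two lines and $\eta$ times the third. By (8), this yields $d^{\mathrm T}\nabla V\ge\eta\Theta$.

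Next, $-y^{\mathrm T}r\le4\|y\|^2+\frac1{16}\|r\|^2$ and $\|r\|^2\le8m$. Hence

$$d^{\mathrm T}Cd\le\|d\|^2+\tfrac52m+2\|y\|^2-y^{\mathrm T}r+\tfrac38\|r\|^2\le6\Theta.$$

Now (7) gives $V(u-\rho d)\le V(u)-\rho(\eta-3\rho)\Theta$, and Lemma 2 applies for $0<\rho<\eta/3$.

(b) Let $h=(\varepsilon/\ell)^{1/2}$. On $\mathbb C^2=\mathbb R^4$, take

$$M=\begin{pmatrix}h^2&0\\0&h^{-4}\end{pmatrix},\qquad\tilde M=\begin{pmatrix}h^2&\ell h\\\ell h&h^{-4}\end{pmatrix}.$$

The matrix $M^{-1/2}(\tilde M-M)M^{-1/2}$ has eigenvalues $\pm\varepsilon$, and $\varepsilon^2\|M\|=\ell^2$ for $h\le1$.

For real $\beta$ and $s$, put

$$u=(1,\ i\beta h^4)^{\mathrm T},\qquad\lambda=-sh^2+\tfrac14i\ell h,\qquad p=(I-\lambda A)u.$$

Then

$$\begin{aligned}
u^{\mathrm H}Mu&=h^2+O(h^4),&u^{\mathrm H}Au&=1+O(h^2),\\
(Au)^{\mathrm H}Mu&=\beta^2+i\ell\beta h+O(h^2),\qquad&\|Au\|^2&=1+\beta^2+O(h^2).
\end{aligned}$$

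The number $F=p^{\mathrm H}(M-\lambda A)u$ is a polynomial in $\beta$, $s$ and $h$, and

$$F=\frac{i\ell h}4(\beta^2-1)+h^2\Big[1-\frac{\ell^2\beta}4+\Big(s+\frac{\ell^2}{16}\Big)(1+\beta^2)\Big]+O(h^3).$$

At $h=0$, the polynomials $h^{-1}\operatorname{Im}F$ and $h^{-2}\operatorname{Re}F$ vanish for

$$\beta=1,\qquad s=\frac{\ell^2-8}{16}>0.$$

Their Jacobian determinant with respect to $(\beta,s)$ is $\ell\neq0$ at this point. By the implicit function theorem, for every small $h>0$ there are $\beta$ and $s>0$ with $F=0$.

Take $\Omega=\mathbb Cp$, which is a plane in $\mathbb R^4$. Since $F=0$, the projection of $(I-M)u=p-(M-\lambda A)u$ onto $\Omega$ is $p$. Thus $e(u)=\lambda Au$ and $Ju=\lambda u$. As $\operatorname{Re}\lambda<0$, the plane is repelling. □

## 7. Extensions and conclusions

Repelling subspaces also affect complementarity problems. After an orthogonal change of coordinates, such a subspace is spanned by some of the coordinate vectors. Take $\Omega=\mathbb R^n_+$. Choose $u^*\ge0$ and $q$ so that $u^*$ is positive exactly in these coordinates and $Mu^*+q\ge0$ is positive exactly in the others. Near $u^*$ we then have $Qe(u)=J(u-u^*)$. So this strictly complementary solution is an unstable fixed point of (2) for every constant positive step length.

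All results can be applied to the equivalent equation with data $\alpha M$ and $\alpha q$, where $\alpha>0$. For $M\succ0$ with condition number $\kappa$, the standard scaling of the Douglas–Rachford method [5] gives $\|\alpha M\|=\sqrt\kappa$. Theorem 6 then permits any relative error $\varepsilon\le1$ below $\sqrt8\,\kappa^{-1/4}$. The failure above this threshold concerns the recursion (2). It does not apply to preconditioned splittings that store an additional vector, such as those in [1].

Two questions remain open. We do not know whether the second copy in Theorem 3(c) is needed, that is, whether the one or two exceptional eigenvalues in (b) can occur. We have also not described the admissible matrices for a fixed $M$ that is not skew-symmetric. There (4) is in general not necessary: for $M=I$, every $Q$ whose eigenvalues have positive real part is admissible.

## References

1. Bredies, K., Sun, H. (2015): Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems. SIAM J. Numer. Anal. **53**, 421–444
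2. Duren, P.L. (1970): Theory of $H^p$ spaces. Academic Press, New York
3. Fukushima, M. (1992): Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110
4. Giselsson, P. (2021): Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. **31**, 2199–2226
5. Giselsson, P., Boyd, S. (2017): Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control **62**, 532–544
6. He, B.S. (1994): Solving a class of linear projection equations. Numer. Math. **68**, 71–80
7. Lions, P.L., Mercier, B. (1979): Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979
8. Nilsson, M., Åkerman, A., Giselsson, P. (2025): Extending Douglas–Rachford splitting for convex optimization. arXiv:2511.19637
9. Popov, V.M. (1962): Absolute stability of nonlinear systems of automatic control. Autom. Remote Control **22**, 857–875
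10. Robinson, S.M. (1981): Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214
11. Ryu, E.K. (2020): Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233–273
12. Santamaria, M. (2026): Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137
13. Solodov, M.V., Tseng, P. (1996): Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830
14. Tseng, P. (2000): A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446
15. Xia, Y., Leung, H., Wang, J. (2002): A projection neural network and its application to constrained optimization problems. IEEE Trans. Circuits Syst. I **49**, 447–458
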